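\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\rmin}{\underline{\rho}}
\newcommand{\Rmax}{R_{\max}}

\title{$Q$-Function Approximation with Random Features:\\ A Short Proof using Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features let a reinforcement learning agent evaluate a new reward by solving one ridge regression. Chen, Zhu, Agrawal, Zhang and Gupta (2023) bound the error of the resulting $Q$-function under every policy, but their proof rests on a theorem of Rudi and Rosasco that requires a long analysis of random operators. We give a one-page proof from the Markov, Chernoff and bounded-differences inequalities. The coverage assumption already present in the theorem reduces generalization to counting visits, and approximation needs only one good block among several independent blocks of features. The proof keeps the coefficient one on the best achievable risk, gives explicit constants, and applies to every ridge parameter. It also lowers the sample size sufficient for accuracy $\epsilon$ from order $\epsilon^{-4}$ to order $\epsilon^{-2}$.
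\end{abstract}

\section{Introduction}

A $Q$-function is linear in the reward. An agent that knows the discounted sums of some basis functions can therefore evaluate any reward in their span. The algorithm \texttt{RaMP} of Chen et al.~\cite{chen} draws the basis at random and fits each new reward by ridge regression. Their main theorem states that $n$ samples and about $\sqrt n\log n$ features give a uniform approximation of the $Q$-function of every policy. The squared error is controlled by the best risk in the class generated by the features, plus a term of order $n^{-1/2}$.

The proof in \cite{chen} is a reduction to Theorem~1 of Rudi and Rosasco~\cite{rudi}, which contains nearly all of the difficulty. That result is designed for general input spaces. The theorem of \cite{chen}, however, assumes \emph{coverage}: each state-action pair is sampled with probability at least $\rmin>0$. This suggests a question: \textit{how much kernel theory is still needed once coverage is assumed?}

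We show that none is needed. In \cite{chen}, coverage enters at the end, to turn a mean-square bound into a uniform one. Used at the beginning, it also bounds the population norm of every function by its empirical norm. It then suffices to compare the ridge solution with one good coefficient vector, and Markov's inequality supplies such a vector.

The direct argument also resolves two differences between the statement in \cite{chen} and the result cited for it. Rudi and Rosasco divide their $K$ features by $\sqrt K$, which amounts to the penalty $\lambda=K/\sqrt n$ in place of the stated $\lambda=1/\sqrt n$. Their confidence factor is of order $\log^2(1/\delta)$ in place of the stated $\log(1/\delta)$. We treat both penalties and obtain a single logarithm.

\subsection{Related Work}

Rahimi and Recht~\cite{rahimi} analyze learning with random features by comparing the empirical minimizer with a Monte Carlo approximation of the target. For the squared loss, \cite{rudi} and later Li et al.~\cite{li} reduce the number of features by using the explicit ridge formula and matrix concentration.

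The work closest to ours, and the simplest earlier analysis of random feature ridge regression at this rate that we know, is that of Lanthaler and Nelsen~\cite{lanthaler}. They return to the comparison strategy of \cite{rahimi}, avoid random matrices, and remove the factor $\log n$ from the number of features. We follow the same strategy, but need neither their truncation argument nor their bound on the generalization gap. Their estimate multiplies the misspecification error by a large constant, so it does not directly give the theorem considered here.

For a fixed feature map, Hsu, Kakade and Zhang~\cite{hsu} analyze misspecified ridge regression for all $\lambda\ge0$ by matrix concentration, and Mourtada and Rosasco~\cite{mourtada} give an elementary analysis in expectation. Maran and Szepesv\'ari~\cite{maran} study the uniform error of misspecified least squares. Appendix~\ref{app:rw} compares the proofs and credits the classical ideas in ours.

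\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.}
A Markov decision process has state-action space $\cX=\mathcal S\times\mathcal A$ and discount factor $\gamma\in[0,1)$. The reward at $x\in\cX$ has law $R_x$ on $[-\Rmax,\Rmax]$ and mean $\bar r(x)$. The data are $n=MH$ pairs $(x_i,r_i)$, counted as $M$ episodes of length $H$, with $x_i\sim\rho$ and $r_i\sim R_{x_i}$. Coverage means $\rmin:=\inf_x\rho(x)>0$, so $\cX$ is finite and $|\cX|\le1/\rmin$. As in the proof in \cite{chen}, the pairs are i.i.d.\ and $R$ is arbitrary but fixed before sampling.

\paragraph{$Q$-function estimation.}
The features $\phi_\theta:\cX\to[-\kappa,\kappa]$ depend measurably on $\theta$. Draw $\theta_1,\dots,\theta_K$ i.i.d.\ from $p$, independently of the data. Put $f_w=\sum_k w_k\phi_{\theta_k}$, and let $w^*$ minimize
\[
J(w):=\frac1n\sum_{i=1}^n\big(r_i-f_w(x_i)\big)^2+\lambda\|w\|_2^2 .
\]
For a policy $\pi$, let $Q_\pi(x)=\EE_\pi\big[\sum_{h\ge1}\gamma^{h-1}\bar r(s_h,a_h)\mid (s_1,a_1)=x\big]$. Replacing $\bar r$ by $f_{w^*}$ defines $\hat Q_\pi(w^*)$, and keeping only the first $H$ terms of that sum defines $\hat Q^H_\pi(w^*)$.

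\paragraph{Best approximation.}
For functions on $\cX$, write $\langle f,g\rangle=\sum_x\rho(x)f(x)g(x)$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. The function class and the risk are
\[
\cH:=\Big\{\int\alpha(\theta)\phi_\theta\,dp(\theta):\alpha\in L^2(p)\Big\},
\qquad
\cE(f):=\EE\big(r_1-f(x_1)\big)^2=\|f-\bar r\|^2+\cE(\bar r).
\]
Let $f_*$ be the orthogonal projection of $\bar r$ onto the subspace $\cH\subseteq\RR^\cX$. Then
\begin{equation}\label{eq:proj}
\bar r-f_*\perp\cH,\qquad \|f_*-\bar r\|^2\le\cE(f_*)=\inf_{f\in\cH}\cE(f).
\end{equation}
Fix a representation $f_*=\int\alpha(\theta)\phi_\theta\,dp(\theta)$ and a failure probability $\delta\in(0,1)$, and set
\[
B:=\|\alpha\|_{L^2(p)},\qquad D:=\Rmax+\kappa B,\qquad \ell:=\lceil\log_2(3/\delta)\rceil\ge2 .
\]
The smallest possible $B$ is the kernel norm of $f_*$. Since $\|f_*\|_\infty\le\kappa B$, the residuals $\xi_i:=r_i-f_*(x_i)$ satisfy $|\xi_i|\le D$.

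\paragraph{Problem setup.}
The main theorem of \cite[Appendix D.1]{chen} takes $n$ sufficiently large, $\lambda=n^{-1/2}$ and $K=\Omega(\sqrt n\log(\kappa^2\sqrt n/\delta))$. It asserts that, with probability at least $1-\delta$, every policy $\pi$ satisfies
\begin{equation}\label{eq:target}
\|\hat Q_\pi(w^*)-Q_\pi\|_\infty\le\frac1{1-\gamma}\sqrt{\frac1{\rmin}\Big[\inf_{f\in\cH}\cE(f)+\frac{C\ell}{\sqrt n}\Big]} .
\end{equation}
Here $C\ell/\sqrt n$ is the term written there as $\cO(\log(1/\delta)/\sqrt n)$. Our goal is to prove \eqref{eq:target}.

\paragraph{Tools.}
Besides Markov's inequality, we use two textbook facts.
\begin{itemize}
\item \emph{Chernoff's bound}~\cite{mu}. A binomial variable $N$ with mean $\mu$ satisfies $\Pr(N\le\mu/2)\le e^{-\mu/8}$.
\item \emph{Bounded differences}~\cite{mcdiarmid}. Let $Y$ be a function of $n$ independent variables that changes by at most $b$ when any one of them is changed. Then $\Pr(Y>\EE Y+t)\le e^{-2t^2/(nb^2)}$ for $t>0$.
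\end{itemize}

\section{From Coverage to $Q$-Function Approximation}

\subsection{Key Idea: One Good Block and Visit Counts}

The Monte Carlo weights $\alpha(\theta_k)/K$ approximate $f_*$ with mean squared error $\cO(1/K)$. A high-probability version is awkward because only the second moment of $\alpha$ is controlled. But the ridge solution competes with \emph{every} coefficient vector, including those that ignore most of the features. We therefore form $\ell$ separate approximations from $\ell$ disjoint blocks. Each is good with probability at least $1/2$, and one success is enough. The blocks appear only in the analysis.

On the data side, suppose each $x$ is visited at least half as often as expected. Then $\|f\|^2\le2\|f\|_n^2$ for all $f$, whatever the number of features or the size of their coefficients. We apply this only to differences of elements of $\cH$. The misspecification $\bar r-f_*$ is orthogonal to them, and is added at the end with coefficient exactly one.

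\subsection{Theoretical Guarantees}

These two observations give the following bound. Appendix~\ref{app:theory} contains the formal statement and the complete proof.

\begin{theorem}[$Q$-function approximation; Informal]
Once $n$ is large enough to cover $\cX$, for any $K\ge1$ and $\lambda\ge0$, with high probability all policies satisfy
\[
\|\hat Q_\pi(w^*)-Q_\pi\|_\infty\le\frac1{1-\gamma}\sqrt{\frac1{\rmin}\Big[\inf_{f\in\cH}\|f-\bar r\|^2+\cO\Big(\frac{1+\lambda}{K}+\frac1{n\rmin}\Big)\Big]} .
\]
\end{theorem}

For $K\ge\sqrt n$ and large $n$, this gives \eqref{eq:target} under either penalty. It is somewhat stronger, because its first term omits the variance $\cE(\bar r)$ of the reward noise.

\section{Discussion}

The guarantee of \cite{chen} follows from three elementary events and the inequality $J(w^*)\le J(u)$ for one vector $u$. The simplification relies on coverage, so it does not reprove the theorem of \cite{rudi} on general input spaces. Like the original guarantee, ours concerns independent samples and exact expectations of the accumulated features. Dependence within trajectories and the error in learning those expectations would need separate arguments.

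\appendix
\section{Detailed Theoretical Results}\label{app:theory}

\subsection{Formal Statement}

All results are in the setting of Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $K\ge1$ and $\lambda\ge0$, and suppose that
\begin{equation}\label{eq:n}
n\rmin\ge8\ln\frac3{\rmin\delta}.
\end{equation}
With probability at least $1-\delta$, every policy $\pi$ satisfies
\begin{equation}\label{eq:main}
\|\hat Q_\pi(w^*)-Q_\pi\|_\infty\le\frac1{1-\gamma}\sqrt{\frac{\|f_*-\bar r\|^2+\Delta}{\rmin}},
\qquad
\Delta:=\frac{16\ell(\kappa^2+\lambda)B^2}{K}+\frac{128\ell D^2}{n\rmin}.
\end{equation}
If also $n\ge\rmin^{-2}$, $K\ge\sqrt n$ and $\lambda\le K/\sqrt n$, then \eqref{eq:target} holds with $C=16(\kappa^2+1)B^2+128D^2$.
\end{theorem}

The case $\lambda=n^{-1/2}$ is the main theorem of \cite{chen}. Its finite-horizon form follows.

\begin{corollary}\label{cor:horizon}
Let $\epsilon>0$ and $\lambda\le1$. Assume \eqref{eq:n} and
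\[
H\ge\frac1{1-\gamma}\ln\frac{\Rmax}{(1-\gamma)\epsilon},\qquad
K\ge\frac{32\ell(\kappa^2+1)B^2}{\rmin(1-\gamma)^2\epsilon^2},\qquad
n\ge\frac{256\ell D^2}{\rmin^2(1-\gamma)^2\epsilon^2}.
\]
With probability at least $1-\delta$, every policy $\pi$ satisfies
\[
\|\hat Q^H_\pi(w^*)-Q_\pi\|_\infty\le2\epsilon+\frac{\sqrt{\inf_{f\in\cH}\cE(f)}}{(1-\gamma)\sqrt{\rmin}} .
\]
\end{corollary}

Tracking only $\gamma$ and $\epsilon$, it suffices to have $K=\tilde\Omega((1-\gamma)^{-2}\epsilon^{-2})$ features and $M=\tilde\Omega((1-\gamma)^{-1}\epsilon^{-2})$ episodes. This includes the choice $M=\tilde\Theta((1-\gamma)^{-3}\epsilon^{-4})$ of \cite{chen}.

For the penalty used in \cite{rudi}, the required sample size there does not involve $\rmin$. The next result shows that our method retains this property. It is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:alln}
If $\lambda=K/\sqrt n$ and $K\ge\sqrt n$, then \eqref{eq:target} holds with probability at least $1-\delta$ for each $n\ge1$, with a constant $C$ depending only on $\Rmax$, $\kappa$ and $B$.
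\end{proposition}

\subsection{Deferred Proofs}

\subsubsection{Proof of Theorem~\ref{thm:main}}

First, the features lie in $\cH$ almost surely. Indeed, if $v\perp\cH$, then pairing $v$ with $\int\langle v,\phi_\theta\rangle\phi_\theta\,dp(\theta)\in\cH$ gives $\int\langle v,\phi_\theta\rangle^2dp(\theta)=0$. Applying this to a finite basis of $\cH^\perp$ proves the claim. We may thus assume that $f_w\in\cH$ for all $w$. Put
\[
\eta:=2B\sqrt{\ell(\kappa^2+\lambda)/K},\qquad
\nu:=2D\sqrt{\ell/(n\rmin)},\qquad
L(f):=\frac1n\sum_{i=1}^n\xi_if(x_i).
\]
We show that each of the following events fails with probability at most $\delta/3$:
\begin{enumerate}
\item[(a)] some $u\in\RR^K$ satisfies $\|f_u-f_*\|_n^2+\lambda\|u\|_2^2\le\eta^2$;
\item[(b)] $\|f\|^2\le2\|f\|_n^2$ for all $f\in\RR^\cX$;
\item[(c)] $|L(f)|\le\nu\|f\|$ for all $f\in\cH$.
\end{enumerate}

\paragraph{(a) One good block.}
Condition on the data. If $K<\ell$, take $u=0$. Otherwise choose $\ell$ disjoint blocks of $m=\lfloor K/\ell\rfloor\ge K/(2\ell)$ indices. Given a block, let $u_k=\alpha(\theta_k)/m$ on it and $u_k=0$ elsewhere. Each $f_u(x)$ is an average of $m$ i.i.d.\ variables with mean $f_*(x)$ and second moment at most $\kappa^2B^2$. Hence
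\[
\EE\big[\|f_u-f_*\|_n^2+\lambda\|u\|_2^2\big]\le\frac{(\kappa^2+\lambda)B^2}{m}\le\frac{\eta^2}2 .
\]
By Markov's inequality, this $u$ fails (a) with probability at most $1/2$. The blocks are independent, so all of them fail with probability at most $2^{-\ell}\le\delta/3$.

\paragraph{(b) Visit counts.}
The event holds if each $x$ occurs at least $n\rho(x)/2$ times in the data. By Chernoff's bound and \eqref{eq:n}, this fails with probability at most $\rmin^{-1}e^{-n\rmin/8}\le\delta/3$.

\paragraph{(c) Residuals.}
Let $Z_i=\xi_i\mathbf 1_{\{x_i\}}/\rho(x_i)\in\RR^\cX$ and $c=D/\sqrt{\rmin}$. Then
\[
\langle Z_i,f\rangle=\xi_if(x_i),\qquad\|Z_i\|\le c,\qquad\EE Z_i=\bar r-f_*\perp\cH .
\]
So $|L(f)|\le Y\|f\|$ for $f\in\cH$, where $Y:=\|\frac1n\sum_i(Z_i-\EE Z_i)\|$. Independence gives $\EE Y\le(\EE Y^2)^{1/2}\le c/\sqrt n$, and changing one sample changes $Y$ by at most $2c/n$. By bounded differences, except with probability $2^{-\ell}\le\delta/3$,
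\[
Y\le\frac c{\sqrt n}\big(1+\sqrt{2\ell\ln2}\big)\le\nu ,
\]
where the last inequality uses $\ell\ge2$.

\paragraph{Conclusion.}
Assume (a)--(c), and set $\hat g=f_{w^*}-f_*$ and $g=f_u-f_*$. Both lie in $\cH$. Expand the squares in $J(w^*)\le J(u)$, cancel $\frac1n\sum_i\xi_i^2$, and drop $\lambda\|w^*\|_2^2$. Using (a), then (c) and (b), and then (a) again, we get
\[
\|\hat g\|_n^2-\eta^2\le2L(\hat g-g)\le2\sqrt2\,\nu\|\hat g-g\|_n\le2\sqrt2\,\nu\big(\|\hat g\|_n+\eta\big).
\]
Factoring the left side gives $\|\hat g\|_n\le\eta+2\sqrt2\,\nu$. By (b), $\|\hat g\|^2\le4\eta^2+32\nu^2=\Delta$. Coverage and the orthogonality in \eqref{eq:proj} now yield
\begin{equation}\label{eq:reward}
\rmin\,\|f_{w^*}-\bar r\|_\infty^2\le\|f_{w^*}-\bar r\|^2=\|f_*-\bar r\|^2+\|\hat g\|^2\le\|f_*-\bar r\|^2+\Delta .
\end{equation}
For every $\pi$, the difference $\hat Q_\pi(w^*)-Q_\pi$ is an expected discounted sum of values of $f_{w^*}-\bar r$, so
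\begin{equation}\label{eq:Q}
\|\hat Q_\pi(w^*)-Q_\pi\|_\infty\le\frac{\|f_{w^*}-\bar r\|_\infty}{1-\gamma}.
\end{equation}
This proves \eqref{eq:main}. Under the additional hypotheses, each of $1/K$, $\lambda/K$ and $1/(n\rmin)$ is at most $n^{-1/2}$. Thus $\Delta\le C\ell/\sqrt n$, and \eqref{eq:proj} gives \eqref{eq:target}.\qed

\subsubsection{Proof of Corollary~\ref{cor:horizon}}

Splitting $Q_\pi$ after $H$ steps gives
\[
\|\hat Q^H_\pi(w^*)-Q_\pi\|_\infty\le\frac{\|f_{w^*}-\bar r\|_\infty}{1-\gamma}+\frac{\gamma^H\Rmax}{1-\gamma}.
\]
The second term is at most $\epsilon$ because $\gamma^H\le e^{-(1-\gamma)H}$. The hypotheses give $\Delta\le\rmin(1-\gamma)^2\epsilon^2$. Bounding the first term by \eqref{eq:reward} and \eqref{eq:proj} finishes the proof.\qed

\subsubsection{Proof of Proposition~\ref{prop:alln}}

We may assume $\kappa\ge1$. Implied constants depend only on $\Rmax$, $\kappa$ and $B$. By \eqref{eq:Q}, it suffices to show that $T:=\rmin\|f_{w^*}-\bar r\|_\infty^2$ is at most $\cE(f_*)+\cO(\ell/\sqrt n)$. Cauchy--Schwarz gives $\|f_{w^*}\|_\infty^2\le\kappa^2K\|w^*\|_2^2\le\kappa^2\sqrt n\,J(w^*)$, so
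\begin{equation}\label{eq:crude}
T\le2\kappa^2\rmin\sqrt n\,J(w^*)+2\rmin\Rmax^2 .
\end{equation}

Suppose first that $4\kappa^2\rmin\sqrt n\le1$. Then $T\le J(w^*)/2+\Rmax^2/\sqrt n$. On event (a), whose proof did not use \eqref{eq:n},
\[
J(w^*)/2\le J(u)/2\le\frac1n\sum_i\xi_i^2+\eta^2,\qquad\eta^2=\cO(\ell/\sqrt n).
\]
By bounded differences, $\frac1n\sum_i\xi_i^2\le\cE(f_*)+D^2\sqrt{\ell/n}$ except with probability $e^{-2\ell}\le\delta/3$. This settles the first case.

Otherwise $t:=n\rmin$ satisfies $1/t<4\kappa^2/\sqrt n$ and $1/\rmin<16\kappa^4t$. If \eqref{eq:n} holds, then \eqref{eq:reward} applies with $\Delta=\cO(\ell/\sqrt n)$. If it fails, then
\[
t<8\ln(48\kappa^4t/\delta)\le8\ln(768\kappa^4/\delta)+t/2,
\]
using $\ln(t/16)\le t/16$, and so $t=\cO(\ell)$. Since $J(w^*)\le J(0)\le\Rmax^2$, \eqref{eq:crude} gives $T\le4\kappa^2\Rmax^2\,t/\sqrt n=\cO(\ell/\sqrt n)$.\qed

\section{Dependence on the Problem Parameters}

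The statement in \cite{chen} leaves its constant and its sample size threshold unspecified. Two examples show why ours involve $B$ and $\rmin$. Both have one state, $\gamma=0$ and $\kappa=\Rmax=1$.

\paragraph{The constant.}
Take one action with reward $1$, and let $\phi_\theta\equiv\tau\in(0,1]$. Then $\inf_{\cH}\cE=0$ and $B=1/\tau$. For any $n$, $K$ and $\lambda>0$, the estimate $K\tau^2/(K\tau^2+\lambda)$ tends to $0$ as $\tau\to0$. So no bound that tends to zero with $n$ can be uniform in $B$.

\paragraph{The threshold.}
Let $n$ be odd, $\lambda=n^{-1/2}$ and $\tau=\sqrt{\lambda/K}$. Take two actions with $\rho=(1-\frac1{4n},\frac1{4n})$, rewards uniform on $\{-1,1\}$, and $\phi_\theta=(\tau,1)$ for all $\theta$. Then $Q_\pi=0$, $B=0$ and $\inf_\cH\cE=1$. With probability at least $3/4$, the second action is never sampled. Its estimated value $z=\sum_kw_k^*$ then minimizes $\frac1n\sum_i(r_i-\tau z)^2+\tau^2z^2$, so
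\[
|z|=\frac{|\sum_ir_i|}{2n\tau}\ge\frac1{2n}\sqrt{K/\lambda}.
\]
This is unbounded in $K$, whereas the right side of \eqref{eq:target} does not depend on $K$. For the penalty stated in \cite{chen}, therefore, the constant and the threshold cannot both depend only on $\Rmax$, $\kappa$, $B$ and $\delta$. Our condition $n\ge\rmin^{-2}$ also excludes no informative case: when it fails, the right side of \eqref{eq:target} with our $C$ exceeds $\Rmax/(1-\gamma)$, an accuracy that the zero estimate already achieves.

\section{Relationship to Existing Work}\label{app:rw}

\paragraph{Operator proofs:}
The route through \cite{rudi} expands the ridge formula and controls two random operators, one for the sampled features and one for the sampled data. Here Markov's inequality in (a) replaces the first comparison, and a binomial tail in (b) replaces the second. No matrix is inverted and no effective dimension is introduced. The fact that almost every feature is orthogonal to $\cH^\perp$ is also used in \cite{rudi}.

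\paragraph{Comparison proofs:}
Lanthaler and Nelsen build their comparison vector by truncating $\alpha$ at a tuned level and applying Bernstein's inequality \cite[Lemma 4.3]{lanthaler}. Event (a) obtains one from a variance computation, and does not use coverage. Their separate estimate of the generalization gap is replaced by (b), which does.

\paragraph{Classical ingredients:}
The variance computation in (a) is Maurey's argument~\cite{pisier}, used for random features in \cite{rahimi}. Raising confidence by independent repetition is standard in learning theory~\cite{haussler}; here the ridge objective removes the need to select the successful trial. Bounded differences are applied to the norm of an average, as in (c), in \cite{rahimi}. The concluding comparison is the basic inequality of least squares~\cite{geer}, and combining a one-sided norm comparison with a bound on the residual term follows the pattern of \cite{hsu,mendelson}. Our contribution is to combine these ideas, through the blocks and the early use of coverage, into a short and complete proof of the theorem of \cite{chen}.

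\end{document}
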